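# Unbiased Online Variational Estimation with Stable Gaussian Kernels via One Sample and a Logarithmic Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether online variational learning in state-space models can avoid both Monte Carlo bias and the curse of dimensionality. We give a recursion that draws one noise vector per observation and keeps a buffer of fixed length. At any fixed parameter, it returns unbiased estimates of the evidence lower bound and its gradient. The analysis covers smooth models and stationary, geometrically mixing, sub-Gaussian data. The backward kernels are Gaussian, with exponentially stable mean and recurrent dynamics and a covariance that does not depend on the next state. If the stability rate is fixed and the other constants are polynomial in the state dimension $d$, a buffer of length $O(\log d)$ suffices for every horizon and accuracy. Online learning then converges almost surely to the stationary set of the limiting objective, and reaches approximate stationarity at polynomial cost. The order $\log d$ is optimal among methods that access the emission density as a black box. Those that never re-evaluate it at a past observation have worst-case cost $e^{\Omega(d)}$.

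## 1 Introduction

A *state-space model* (SSM) explains observations $(Y_t)_{t\ge0}$ by a hidden Markov chain $(X_t)_{t\ge0}$ in $\mathbb R^d$. In *online estimation*, the model parameter and the law of the hidden states are learned from a stream, with bounded memory and work per observation. Particle methods do this with guarantees, but they degrade exponentially with $d$ (Bengtsson et al., 2008). This is the main reason for turning to variational inference.

Campbell et al. (2021) showed that the evidence lower bound (ELBO) of a backward-factorized variational family satisfies a forward recursion. Chagneux et al. (2026) view online learning as stochastic approximation of its long-run average, the *contrast lower bound* (COLBO). Their ideal algorithm propagates functions on $\mathbb R^d$ and is generally intractable. Their practical algorithm, Recursive Monte Carlo Variational Inference (RMCVI), uses self-normalized importance sampling, and they leave its analysis open.

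The question behind this work therefore remains: can an implementable recursion find stationary points of the COLBO itself, at a cost polynomial in $d$? We answer it for smooth models, stationary geometrically mixing sub-Gaussian data, and exponentially stable Gaussian backward families whose covariance does not depend on the next state. The contributions are as follows.

- **No bias with fixed memory.** A recursion with one noise vector per observation estimates the ELBO and its gradient without bias at any fixed parameter. Its variance is linear in time (Theorem 4.6).
- **Convergence at polynomial cost.** Joint online learning of the model and the variational family converges almost surely to the stationary set of the COLBO, with no error floor (Theorem 4.7). For a fixed stability rate and other constants polynomial in $d$, the buffer has length $O(\log d)$, and $\mathrm{poly}(d)\,\epsilon^{-4}$ observations give an $\epsilon$-stationary point in mean square.
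- **RMCVI has the curse of dimensionality.** In a linear Gaussian model with the exact steady-state smoother as variational distribution, its gradient has a bias of order $d$ unless the sample size is exponential in $d$ (Proposition 5.1).
- **A logarithmic buffer is necessary.** A black-box method that evaluates the emission density only at the last $\tau$ observations has worst-case cost $\exp\Omega(\rho^{2\tau}d)$, where $\rho$ is the stability rate (Theorem 5.3).

## 2 Related work

*Online variational inference for SSMs.* Campbell et al. (2021) approximate the recursion by regression. They note that a multi-step version would reduce the resulting bias. Chagneux et al. (2024, 2026) use importance sampling instead. The latter paper proves ergodicity of the ideal recursion for potentials bounded above and below. For Gaussian kernels on $\mathbb R^d$, that condition forces the potentials to be constant, and we do not assume it. The stochastic approximation viewpoint comes from Mastrototaro et al. (2025).

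*Particle and fixed-lag methods.* Particle recursive maximum likelihood approaches a neighborhood of the stationary set whose size depends on the number of particles (Tadić and Doucet, 2021). Fixed-lag smoothers (Olsson et al., 2008) and buffered gradients (Aicher et al., 2019) have a bias that decays geometrically with the lag. Our estimator adds one recursive term to a buffered estimator, and this term cancels the bias.

*Unbiased estimation.* Random truncation also removes bias (Glynn and Rhee, 2014; Tallec and Ollivier, 2017), but its look-back is unbounded. Our correction combines two known ideas. The first is to bring two paths close by coupling and then merge them by a change of measure (Hairer et al., 2011; Altschuler and Chewi, 2023). The second is to expand around a reference kernel with centered weights, as in the probabilistic parametrix (Bally and Kohatsu-Higa, 2015). The recursion also resembles doubly robust policy evaluation (Jiang and Li, 2016). To our knowledge, these ideas have not been combined into a stable, unbiased online recursion with deterministic memory.

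*Proof techniques.* Recurrent states are differentiated as in Williams and Zipser (1989). The convergence proof uses the Moreau envelope (Davis and Drusvyatskiy, 2019; see Alacaoglu and Lyu, 2023, for dependent data) and a Poisson equation (Benveniste et al., 1990). The lower bound is a hidden-direction oracle argument in the tradition of Nemirovski and Yudin (1983).

## 3 Model and background

The model has initial density $\chi$, transition density $m^\theta$ and emission density $g^\theta$. The data need not come from it. The model and variational parameters form a vector $\vartheta=(\theta,\phi)$ in a compact convex set $K$ with nonempty interior. We usually omit $\vartheta$ from the notation. Norms are Euclidean or operator norms, and $\|\cdot\|_q$ is the $L^q$ norm.

**The variational distributions.** A recurrent state is updated by $a_t=\mathcal A(a_{t-1},Y_t)$, with $a_{-1}=0$. The variational law is $q_{0:t}=q_t\prod_{s=1}^tq_{s-1|s}$, where
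$$
q_{s-1|s}(x,\cdot)=\mathcal N\big(\mu(x,a_{s-1}),\,SS^\top(a_{s-1})\big),\qquad
q_t=\mathcal N\big(\bar\mu(a_t),\,\bar S\bar S^\top(a_t)\big).
\tag{1}
$$
All these maps may be neural networks. The Gaussian family of Chagneux et al. (2026) has this form when the quadratic part of the potential does not depend on $x$.

**The ELBO and the COLBO.** Put $f_0(x)=\log\chi(x)g^\theta(x,Y_0)$ and $\bar f(a)=\frac12\log\det(2\pi e\bar S\bar S^\top(a))$. For $s\ge1$, put
$$
f_s(x',x)=\log m^\theta(x',x)g^\theta(x,Y_s)+\tfrac12\log\det\big(2\pi e\,SS^\top(a_{s-1})\big).
$$
The ELBO is
$$
\mathcal L_t=\mathbb E_{q_{0:t}}\Big[f_0(X_0)+\sum_{s=1}^tf_s(X_{s-1},X_s)\Big]+\bar f(a_t).
\tag{2}
$$
The COLBO is $\ell=\lim_t\mathcal L_t/t$, whose existence is proved below. With $\Pi_K$ the projection onto $K$, we measure stationarity by
$$
\operatorname{res}(\vartheta)=\big|\Pi_K(\vartheta+\nabla\ell(\vartheta))-\vartheta\big|.
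$$
This vanishes exactly at the first-order stationary points of $\ell$ on $K$.

## 4 Online variational learning without bias

**Recursive estimation of the ELBO.** Divide time into blocks $I_k=\{(k-1)L+1,\dots,kL\}$. Draw independent $\varepsilon_t\sim\mathcal N(0,\mathrm{Id})$, independently of the data. In block $k$, the path from $x$ is
$$
x^x_{kL}=x,\qquad x^x_{t-1}=\mu(x^x_t,a_{t-1})+S(a_{t-1})\varepsilon_t,\quad t\in I_k .
$$
All starting points use the same noise. Writing $s=(k-1)L$, define
$$
\Phi_k(x)=\sum_{t\in I_k}f_t(x^x_{t-1},x^x_t),\qquad
\xi_k=x^0_s,\qquad
w_k(x)=\frac{q_{s|s+1}(x^x_{s+1},\xi_k)}{q_{s|s+1}(x^0_{s+1},\xi_k)}.
$$
Thus $\xi_k$ is the endpoint of a reference path started at $0$. The weight $w_k(x)$ makes that endpoint a valid sample for the path from $x$.

Define random functions by $D_0(x)=f_0(x)-f_0(0)$ and
$$
D_k(x)=\Phi_k(x)-\Phi_k(0)+\big(w_k(x)-1\big)D_{k-1}(\xi_k).
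\tag{3}
$$
Only the single value $V_k=D_{k-1}(\xi_k)$ must be carried forward. With $\Phi_0=f_0$, $w_0=1$ and $V_0=0$, we compute
$$
V_k=\Phi_{k-1}(\xi_k)-\Phi_{k-1}(0)+\big(w_{k-1}(\xi_k)-1\big)V_{k-1},\qquad U_k=\Phi_k(0)+V_k .
\tag{4}
$$

To estimate the ELBO at time $t$, let $n=\lfloor t/L\rfloor$. Start a path at $x_t=\bar\mu(a_t)+\bar S(a_t)\varepsilon_{t+1}$, run it back to time $nL$, and set
$$
U^\circ_t=\bar f(a_t)+\sum_{s=nL+1}^tf_s(x_{s-1},x_s)+D_n(x_{nL}),\qquad
\widehat{\mathcal L}_t=f_0(0)+\sum_{k=1}^nU_k+U_t^\circ .
$$

The basic identity needs neither Gaussian kernels nor stability.

**Proposition 4.1.** *Let the backward kernels be any positive densities, simulated as $x_{t-1}=F_t(x_t,\varepsilon_t)$ with independent noises. Let the $f_s$ be any functions that are integrable under $q_{0:t}$ and under the backward chain started from any point at any time. Then, for every $L\ge1$, $\mathbb E[\widehat{\mathcal L}_t\mid Y]$ equals the right-hand side of (2).*

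*Proof.* See Appendix A.

Dropping the term $(w-1)V_{k-1}$ in (4) gives an ordinary buffered estimator. That term accounts for the whole discarded past. It is stable because the past is multiplied by $w-1$ rather than $w$. When paths with shared noise approach each other, $w-1$ is small, so the recursion forgets geometrically.

**Remark 4.2.** Suppose $|f_s|\le c$ and $\|w_k(x)-1\|_2\le\kappa<1$ for all $k$ and $x$, conditionally on the data. Since $D_{k-1}$ is independent of the noise of block $k$, (3) gives $\|D_k(x)\|_2\le2Lc/(1-\kappa)$.

This applies to kernels proportional to $q_{t-1}\psi_t$ with $\inf\psi_t/\sup\psi_t\ge\epsilon$. Rejection sampling with shared proposals merges two paths with probability at least $\epsilon$ per step, and $w_k\le\epsilon^{-2}$. Hence $\kappa^2\le(1-\epsilon)^{L-1}\epsilon^{-4}$, which is below one for large $L$.

**The learning algorithm.** Block $k$ is processed, and later replayed, with parameter $\vartheta_k$. A dot denotes the derivative with respect to a common shift of $\vartheta_0,\dots,\vartheta_k$, with the noise held fixed.

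> **Algorithm 1.** Choose $\vartheta_0=\vartheta_1\in K$. Compute $a_0,\dot a_0$ and set $V_0=0$, $\dot V_0=0$. For $k=1,2,\dots$:
>
> 1. For $t\in I_k$, read $Y_t$, draw $\varepsilon_t$, and compute $a_t$ and $\dot a_t=\partial_a\mathcal A\,\dot a_{t-1}+\partial_\vartheta\mathcal A$.
> 2. Run block $k$ from $0$, obtaining $\xi_k$, $\Phi_k(0)$ and their derivatives.
> 3. Replay block $k-1$ from $\xi_k$, obtaining $\Delta=\Phi_{k-1}(\xi_k)-\Phi_{k-1}(0)$, $w=w_{k-1}(\xi_k)$ and their derivatives. Discard block $k-1$.
> 4. Set $V_k=\Delta+(w-1)V_{k-1}$ and $\dot V_k=\dot\Delta+\dot wV_{k-1}+(w-1)\dot V_{k-1}$.
> 5. Set $G_k=(\dot\Phi_k(0)+\dot V_k)/L$ and $\vartheta_{k+1}=\Pi_K(\vartheta_k+\gamma_kG_k)$.

The algorithm stores two blocks, two parameter values and $(V,\dot V)$. Each observation costs one recurrent update and two backward steps, with their Jacobians. Both bounds are deterministic.

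**Stability and convergence.** Fix $\rho\in(0,1)$ and $r\ge1$. Let $B\ge4$ bound $1/(1-\rho)$, the diameter of $K$, and the dimensions of $x$, $y$, $a$ and $\vartheta$.

**Assumption 4.3 (data).** The process $(Y_t)$ is stationary. For all $n\ge1$, its $\beta$-mixing coefficients satisfy $\beta(n)\le Be^{-n/B}$, and $\mathbb E\exp(B^{-1}\sum_{t=1}^n|Y_t|^2)\le e^{Bn}$.

**Assumption 4.4 (stability).** Every product of $n$ Jacobians $\partial_x\mu$, taken at arbitrary points and parameters in $K$, has norm at most $B\rho^n$. The same holds for $\partial_a\mathcal A$. Moreover,
$$
|\mathcal A(0,y)|\le B(1+|y|),\qquad |\mu(0,a)|,\ |\bar\mu(a)|\le B(1+|a|),\qquad \|S\|,\ \|S^{-1}\|,\ \|\bar S\|\le B .
$$

**Assumption 4.5 (smoothness).** The maps $\mathcal A,\mu,S,\bar\mu,\bar S,f_0,f_s,\bar f$ are $C^3$ in $(x',x,a,\vartheta)$ for $\vartheta$ in a neighborhood of $K$. For $\vartheta\in K$, they and their derivatives up to order three are bounded by $B(1+|x'|+|x|+|a|+|y|)^r$.

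These assumptions allow tanh networks of fixed depth with spectral-norm constraints, and Gaussian transition and emission densities built from such networks. The state space is unbounded. No mixing or concavity is required of the fitted model.

We choose the block length so that
$$
L\ge34\,\frac{\log B}{\log(1/\rho)} .
\tag{5}
$$
Throughout, $P$ denotes a quantity $C(BL)^C$, where $C$ depends only on $r$ and may change from line to line. The constants are not optimized.

**Theorem 4.6 (unbiased estimation).** *Assume 4.3–4.5 and (5). For every fixed $\vartheta\in K$ and $t\ge1$,*
$$
\mathbb E[\widehat{\mathcal L}_t\mid Y]=\mathcal L_t,\qquad
\mathbb E[\nabla\widehat{\mathcal L}_t\mid Y]=\nabla\mathcal L_t,
$$
$$
\mathbb E|\widehat{\mathcal L}_t-\mathcal L_t|^2+\mathbb E|\nabla\widehat{\mathcal L}_t-\nabla\mathcal L_t|^2\le Pt .
$$
*Moreover, there is a function $\ell$ with $\|\ell\|_{C^2(K)}\le P$ such that $\mathcal L_t/t\to\ell$ and $\nabla\mathcal L_t/t\to\nabla\ell$, almost surely and in $L^1$.*

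*Proof.* See Appendix B.

**Theorem 4.7 (convergence of online learning).** *Assume 4.3–4.5 and (5), and run Algorithm 1 with deterministic nonincreasing steps $\gamma_k\in(0,1]$. For every $n$,*
$$
\sum_{k=1}^n\gamma_k\,\mathbb E\operatorname{res}(\vartheta_k)^2\le P\Big(1+\sum_{k=1}^n\gamma_k^2\Big).
\tag{6}
$$
*If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, the distance from $\vartheta_k$ to the stationary set $\{\operatorname{res}=0\}$ tends to zero almost surely.*

*Proof.* See Appendix C.

With $\gamma_k=n^{-1/2}$, a uniformly chosen iterate has $\mathbb E\operatorname{res}^2\le P/\sqrt n$. If $\rho$ and $r$ are fixed and $B$ is polynomial in $d$, one may take $L=O(\log d)$, and $P$ is then polynomial in $d$. The same $L$ serves for every accuracy.

## 5 Necessity of the buffer

**RMCVI in high dimension.** Consider $X_t=\theta X_{t-1}+\nu_t$ and $Y_t=X_t+\nu_t'$ in $\mathbb R^d$, with independent standard Gaussian noises and $\theta\in[-1,1]$. The data are stationary with parameter $\theta_*\in(0,1)$. Fix the variational distribution at the steady-state Kalman smoother for $\theta_*$. Then
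$$
q_t=\mathcal N(a_t,v\,\mathrm{Id}),\qquad a_t=(1-v)\theta_*a_{t-1}+vY_t,\qquad v=\frac{\theta_*^2v+1}{\theta_*^2v+2}\in[\tfrac12,1).
$$
Let $\widehat{\partial_\theta\mathcal L}{}^N_t$ be the RMCVI estimate of $\partial_\theta\mathcal L_t$ with $N$ samples per time step (Chagneux et al., 2026, Section 5).

**Proposition 5.1.** *In this model, $\ell'(\theta)=d(\theta_*-\theta)/(1-\theta_*^2)$. There is a constant $C$, depending only on $\theta_*$, such that for all $\theta\in[-1,1]$ and all $d$ and $N$,*
$$
\limsup_{t\to\infty}\Big|\tfrac1t\,\mathbb E\,\widehat{\partial_\theta\mathcal L}{}^N_t-\ell'(\theta)+d\,\theta_*v\Big|
\le C\big(\sqrt{d\log2N}+\log2N\big).
$$
*Assumptions 4.3–4.5 hold with $\rho=\theta_*$, $r=2$ and $B=Cd$.*

*Proof.* See Appendix D.

When $d\to\infty$ and $\log N=o(d)$, the limiting RMCVI gradient per coordinate therefore vanishes at $\theta_*(1-v(1-\theta_*^2))$ instead of $\theta_*$. Algorithm 1 converges to $\theta_*$ by Theorem 4.7.

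**A lower bound for black-box methods.** In the worst case, better weights or a better regression cannot replace the buffer.

**Definition 5.2.** A *lag-$\tau$ method* is a randomized algorithm that reads the observations in order. It may store them all, and it knows $\chi$, the transition density and the variational family. It accesses the emission density only through *calls*. In a call at time $t$, it chooses $(\theta,x)$ and an observed time $s\in\{t-\tau+1,\dots,t\}$. It receives $\log g^\theta(x,Y_s)$ and all its derivatives in $(\theta,x)$. Its *cost* is the number of observations read plus the number of calls.

RMCVI and the algorithm of Campbell et al. (2021) have lag $1$. Algorithm 1 has lag $2L$.

**Theorem 5.3.** *Let $\rho\in(0,1)$ and $\tau\ge1$, and suppose that $\kappa=(1-\rho^2)\rho^{2\tau}d\ge32$. For every lag-$\tau$ method with cost at most $\frac14e^{\kappa/512}$, there is a problem on which its output $\hat\theta$ satisfies*
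$$
\mathbb P\big(\operatorname{res}(\hat\theta)\ge\tfrac12\big)\ge\tfrac14 .
$$
*The problem has $K=[-1,1]$ and satisfies Assumptions 4.3–4.5 with rate $\rho$, $r=2$ and $B=C_\rho d$.*

*Proof.* See Appendix E.

For $0<c<1$ and $\tau\le(1-c)\log d/(2\log(1/\rho))$, the required cost is $\exp\Omega(d^c)$. Theorem 4.7 gives polynomial cost on the same class with lag $O(\log d)$. For fixed $\rho$, the smallest lag that allows polynomial cost is thus $\Theta(\log d)$.

## 6 Conclusion

Under Assumptions 4.3–4.5, one sample and a fixed buffer suffice to reach the stationary set of the COLBO. When the problem constants are polynomial in $d$, the cost is polynomial too, and the logarithmic buffer has optimal order for black-box methods.

The guarantee is first-order stationarity. It does not close the gap between the COLBO and the likelihood, and it does not assess $q_t$ as a filter. The results are theoretical, and no experiments are reported. Proposition 4.1 also covers state-dependent covariances and kernels without pathwise stability, but convergence of learning in those cases remains open.

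## A Proof of Proposition 4.1

Fix the observations. Let $h_k(x)$ be the expectation of $f_0+\dots+f_{kL}$ under the backward chain started from $x$ at time $kL$. Let $Q_k(x,\cdot)$ be the law of $x^x_{(k-1)L}$. Then $h_0=f_0$ and
$$
h_k(x)=\mathbb E\Phi_k(x)+Q_kh_{k-1}(x).
$$

Write $s=(k-1)L$. Given $\varepsilon_{s+2},\dots,\varepsilon_{kL}$, the points $x^x_{s+1}$ and $x^0_{s+1}$ are fixed, and $\xi_k$ has density $q_{s|s+1}(x^0_{s+1},\cdot)$. For nonnegative or integrable $u$, it follows that
$$
\mathbb E[w_k(x)u(\xi_k)]=Q_ku(x),\qquad \mathbb E\,u(\xi_k)=Q_ku(0).
\tag{7}
$$

The function $D_{k-1}$ is independent of the noise of block $k$. Let $\bar h_k$ be defined like $h_k$, with $|f_s|$ in place of $f_s$. By (3), (7), the bound $|w-1|\le w+1$ and induction, $\mathbb E|D_k(x)|\le\bar h_k(x)+C_k$ with $C_k<\infty$. This justifies the expectations below.

We claim that $\mathbb ED_k(x)=h_k(x)-h_k(0)$. This holds for $k=0$. If it holds for $k-1$, independence and (7) give
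$$
\mathbb E[(w_k(x)-1)D_{k-1}(\xi_k)]=Q_kh_{k-1}(x)-Q_kh_{k-1}(0),
$$
because the constant $h_{k-1}(0)$ cancels. Inserting this into (3) proves the claim.

Since $\xi_k$ is independent of $D_{k-1}$,
$$
\mathbb EU_k=\mathbb E\Phi_k(0)+Q_kh_{k-1}(0)-h_{k-1}(0)=h_k(0)-h_{k-1}(0).
$$
The terminal path uses only the noise of block $n+1$, so the same argument gives $\mathbb EU_t^\circ=\mathcal L_t-h_n(0)$. The sum telescopes. ∎

## B Proof of Theorem 4.6

Extend $(Y_t,\varepsilon_t)$ to a stationary sequence indexed by $\mathbb Z$, and define $I_k$ for all $k\in\mathbb Z$. We have $L\rho^{L/2}\le1/\log(1/\rho)\le B$ and $2^{12}\le B^6$. By (5), $\rho^{L/2}\le B^{-17}$. Hence
$$
2^{12}B^{10}L\rho^L\le1.
\tag{8}
$$

### B.1 A bound that is uniform over parameter sequences

To treat parameter changes and restarts together, give block $j$ the parameter $\omega_j=(\vartheta_j,c_j)\in K\times[0,1]$. For $j\ge1$, block $j$ uses $c_ja_{(j-1)L}$ wherever it would use $a_{(j-1)L}$. The right-hand side of the recursion for $V_j$ is also multiplied by $c_j$. Algorithm 1 corresponds to $c_j\equiv1$, while $c_j=0$ erases everything before block $j$.

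Measure a perturbation $\alpha=(\alpha_j)$ of $\omega$ by
$$
|\alpha|_k=\max_{j\le k}2^{j-k}|\alpha_j|.
$$
For a function $F$ of $\omega_0,\dots,\omega_k$, let $[F]_k$ be the supremum over $\omega$ of the norms of its derivatives of orders $0$ to $3$, in directions with $|\alpha|_k\le1$. Note that
$$
|\alpha|_i\le2^{k-i}|\alpha|_k,\qquad i\le k.
\tag{9}
$$

**Lemma B.1.** *The variables $R_k=[U_k]_k$ satisfy $\|R_k\|_4\le P$ for all $k\ge1$. The same bound holds for $[U^\circ_t]_{\lfloor t/L\rfloor+1}$.*

*Proof.* **Step 1: an envelope.** Set
$$
e_t=1+|Y_t|+|\varepsilon_t|,\qquad Z_k=\sum_{j\ge0}2^{-j}\sum_{t\in I_{k-j}}e_t^2,\qquad \lambda=\frac1{96B^2L}.
$$
Then $Z_k\le2Z_{k+1}$. Put $u=48\lambda\le1/B$. Jensen's inequality with weights $2^{-j-1}$, stationarity, and $e_t^2\le3(1+|Y_t|^2+|\varepsilon_t|^2)$ give
$$
\mathbb E\exp\Big(8\lambda\sum_{i=k+1}^{k+m}Z_i\Big)
\le\mathbb E\exp\Big(u\sum_{t=1}^{mL}(1+|Y_t|^2+|\varepsilon_t|^2)\Big)
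\le e^{umL(1+B^2+2d)}\le e^m .
\tag{10}
$$
The second inequality uses Assumption 4.3, Jensen's inequality again, and $\mathbb Ee^{u|\varepsilon_t|^2}\le e^{2ud}$.

Call a family of random variables *tame* if their $L^q$ norms are at most $C_qP$ for every finite $q$, with $C_q$ depending only on $q$ and $r$. By (10), the $Z_k$ are tame. Sums of $L$ tame variables, and products of boundedly many, are tame.

**Step 2: states and weights.** All bounds in this step are uniform in $\omega$. Write $\mathcal A(a,y)=\mathcal A(0,y)+Ja$, where $J$ is an average of Jacobians. Products of such averages obey the bound of Assumption 4.4. Unrolling the recursion gives
$$
|a_t|\le B^2\sum_{s\le t}\rho^{t-s}e_s .
$$
By Cauchy–Schwarz and $\rho^L\le1/2$, we get $|a_t|^2\le2B^5Z_k$ for $(k-1)L\le t\le kL$. Unrolling the backward recursion in the same way gives, in block $k$,
$$
|x^x_t|\le B|x|+B^3(1+\sqrt2B^{5/2})\sqrt{Z_k}\le B|x|+B^6\sqrt{Z_k}.
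\tag{11}
$$

With $s=(k-1)L$, the Gaussian form (1) yields
$$
\log w_k(x)=\langle\delta,\varepsilon_{s+1}\rangle-\tfrac12|\delta|^2,\qquad
\delta=S^{-1}(x^x_s-x^0_s),
\tag{12}
$$
where $S$ is the scale matrix of that last step. Assumption 4.4 gives $|\delta|\le B^2\rho^L|x|$.

Take $x=\xi_{k+1}$. By (11), $|\delta|\le B^8\rho^L\sqrt{Z_{k+1}}$. Also $|\varepsilon_{s+1}|\le\sqrt{2Z_{k+1}}$. Using (8),
$$
|\log w_k(\xi_{k+1})|\le2B^8\rho^LZ_{k+1}\le\lambda Z_{k+1}/16 .
$$
By convexity of the exponential,
$$
w_k(\xi_{k+1})\le e^{\lambda Z_{k+1}},\qquad |w_k(\xi_{k+1})-1|\le\tfrac1{16}e^{\lambda Z_{k+1}} .
\tag{13}
$$

**Step 3: derivatives within blocks.** By Step 2 and Assumption 4.5, the partial derivatives of all the maps along the trajectories have tame bounds that are uniform in $\omega$.

Differentiate either the forward or the backward recursion $n\le3$ times within a block. The $n$th derivative solves a linear recursion whose coefficient is $\partial_a\mathcal A$ or $\partial_x\mu$. The forcing term is a polynomial of bounded degree in the partial derivatives of the map, the derivatives of its other inputs, and the lower derivatives of the solution. Products of the coefficients have norm at most $B$, and there are at most $L$ steps. By induction on $n$, inputs with tame derivatives produce outputs with tame derivatives.

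In particular, $a_{kL}$ has tame derivatives as a function of $(a_{(k-1)L},\omega_k)$. Its first derivative in $a_{(k-1)L}$ has norm at most $B\rho^L\le1/16$. Let $A^{(n)}_k$ be the supremum of the $n$th derivative of $a_{kL}$ in $\omega$, over directions with $|\alpha|_k\le1$. The chain rule and (9) give
$$
A^{(n)}_k\le\frac{2^n}{16}A^{(n)}_{k-1}+T_k\Big(1+\sum_{1\le i<n}A^{(i)}_{k-1}\Big)^n,\qquad n=1,2,3,
$$
with $T_k$ and $A_0^{(n)}$ tame. Since $2^n/16\le1/2$, Minkowski's inequality and induction on $n$ show that the $A_k^{(n)}$ are tame uniformly in $k$.

Now apply the within-block argument to the intermediate states $a_t$, then to the path from $0$, and then to the path from $\xi_{k+1}$. Together with (12) and $\|S^{-1}\|\le B$, this shows that
$$
[\Phi_k(0)]_k,\qquad[\Phi_k(\xi_{k+1})]_{k+1},\qquad[\log w_k(\xi_{k+1})]_{k+1}
$$
are tame.

**Step 4: the recursive term.** Put
$$
\Delta_i=c_i\big(\Phi_{i-1}(\xi_i)-\Phi_{i-1}(0)\big),\qquad W_i=c_i\big(w_{i-1}(\xi_i)-1\big).
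$$
Then
$$
V_k=\sum_{m=0}^{k-1}\Delta_{k-m}\prod_{i=k-m+1}^kW_i .
$$
By Step 3 and (13), there are tame $T_i\ge1$ such that
$$
[\Delta_i]_i\le T_i,\qquad[W_i]_i\le T_ie^{\lambda Z_i},\qquad\sup_\omega|W_i|\le e^{\lambda Z_i}/16 .
$$

A derivative of order at most three of the $m$th term is a sum of at most $(m+1)^3$ products. In each product, at most three of the $W_i$ are differentiated. By (9), each product is bounded by
$$
8^m\,16^{3-m}\exp\Big(\lambda\sum_{i=k-m+1}^kZ_i\Big)
$$
times a product of at most four of the $T_i$. Hölder's inequality and (10) give
$$
\big\|[V_k]_k\big\|_4\le P\sum_{m\ge0}(m+1)^32^{-m}e^{m/8}\le P .
$$
Adding $\Phi_k(0)$ proves the first assertion.

For the second, let $n=\lfloor t/L\rfloor$. The terminal path is a block of at most $L$ steps whose first step has mean $\bar\mu$ and scale $\bar S$. It satisfies (11) with $x=0$ and $k=n+1$. Steps 2–4 therefore apply with its endpoint in place of $\xi_{n+1}$. ∎

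### B.2 Stationary increments

Let $U_k(\vartheta)$ be the increment at constant parameter $\vartheta$. For $k\in\mathbb Z$ and $m\ge0$, let $U_k^{(m)}(\vartheta)$ be the increment after a restart at block $k-m$. It is a fixed function of the data and noise in blocks $k-m,\dots,k$.

Moving $c_{k-m}$ from $1$ to $0$ is a perturbation of norm $2^{-m}$. A common shift $u$ of the parameters has norm $|u|$. Therefore, for $0\le m<k$,
$$
\|U_k^{(m)}\|_{C^2(K)}\le R_k,\qquad\|U_k-U_k^{(m)}\|_{C^2(K)}\le2^{-m}R_k .
$$
By stationarity, $(U_k^{(m)})_m$ is Cauchy in $L^4(C^2(K))$ for every $k$. Its limits $\bar U_k$ form a stationary sequence. In the norm of that space,
$$
\|\bar U_k\|\le P,\qquad\|\bar U_k-U_k^{(m)}\|\le P2^{-m},\qquad\|\bar U_k-U_k\|\le P2^{-k}\quad(k\ge1).
\tag{14}
$$
Define $\ell=\mathbb E\bar U_0/L$, so that $\|\ell\|_{C^2(K)}\le P$.

### B.3 Completion of the proof

By (11) and Assumption 4.5, Proposition 4.1 applies. Lemma B.1 permits differentiation under the conditional expectation. This proves both unbiasedness statements.

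With $n=\lfloor t/L\rfloor$, (14) and Lemma B.1 give
$$
\Big\|\widehat{\mathcal L}_t-\sum_{k=1}^n\bar U_k\Big\|_{L^4(C^2(K))}\le P .
\tag{15}
$$
Write $\bar U_k=\sum_{m\ge0}(U_k^{(m)}-U_k^{(m-1)})$, with $U_k^{(-1)}=0$. Given $Y$, the $m$th terms at indices $k$ and $k'$ are independent when $|k-k'|>m$. Their conditionally centered sum over $k\le n$ thus has $L^2$ norm at most $P2^{-m}\sqrt{(2m+1)n}$. The same holds for gradients. Summing over $m$ and using (15) gives the variance bound.

Finally, take conditional expectations in (15). The remainder is bounded in $L^4$, so it is $o(t)$ almost surely by Borel–Cantelli. The sequence $\mathbb E[\bar U_k\mid Y]$ is stationary, and it is ergodic because $Y$ is mixing. Birkhoff's theorem, applied to it and to its gradient, gives the two limits. ∎

## C Proof of Theorem 4.7

**Step 1: a Lyapunov function.** Let $\Lambda\in[1,P]$ be a Lipschitz constant of $\nabla\ell$. Define
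$$
M(\vartheta)=\max_{u\in K}\{\ell(u)-\Lambda|u-\vartheta|^2\}.
$$
Let $\vartheta^+$ be the unique maximizer, and put $H(\vartheta)=2\Lambda(\vartheta^+-\vartheta)$. Optimality gives $\vartheta^+=\Pi_K(\vartheta+\nabla\ell(\vartheta^+)/(2\Lambda))$, so $\vartheta\mapsto\vartheta^+$ is $2$-Lipschitz. Thus $|M|$, $|H|$ and the Lipschitz constant of $H$ are at most $P$.

Optimality also gives $\vartheta^+=\Pi_K(\vartheta^++\nabla\ell(\vartheta^+)-H(\vartheta))$. Since $\Pi_K$ is nonexpansive,
$$
\operatorname{res}(\vartheta)\le(2+\Lambda)|\vartheta^+-\vartheta|+|H(\vartheta)|\le3|H(\vartheta)|.
\tag{16}
$$

From $\ell(\vartheta^+)-\ell(\vartheta)\ge\Lambda|\vartheta^+-\vartheta|^2$ and smoothness, we get $\langle H,\nabla\ell\rangle\ge|H|^2/4$. Use $\vartheta_k^+$ as a candidate in $M(\vartheta_{k+1})$, and apply nonexpansiveness again. This gives
$$
M(\vartheta_{k+1})-M(\vartheta_k)\ge\tfrac14\gamma_k|H(\vartheta_k)|^2
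+\gamma_k\langle H(\vartheta_k),G_k-\nabla\ell(\vartheta_k)\rangle-\Lambda\gamma_k^2|G_k|^2 .
\tag{17}
$$

**Step 2: freezing the parameter.** The bound in Lemma B.1 is a supremum over parameter sequences, so it applies to the random iterates. Hence $|G_k|\le R_k$ and $|\vartheta_{k+1}-\vartheta_k|\le\gamma_kR_k$. Comparing $(\vartheta_0,\dots,\vartheta_k)$ with the constant sequence $\vartheta_k$ gives
$$
|G_k-\nabla U_k(\vartheta_k)/L|\le R_k\max_{j\le k}2^{j-k}|\vartheta_j-\vartheta_k|
\le R_k\sum_{1\le i<k}2^{i-k}\gamma_iR_i .
$$
Put $\bar G_k=\nabla\bar U_k/L$. By (14) and monotonicity of the steps,
$$
\sum_{k=1}^n\gamma_k\,\mathbb E|G_k-\bar G_k(\vartheta_k)|\le P\Big(1+\sum_{k=1}^n\gamma_k^2\Big).
\tag{18}
$$

**Step 3: averaging the noise.** Let $\mathcal F_k=\sigma(Y_t,\varepsilon_t:t\le kL)$ and $\bar R_k=\sup_K|\bar G_k|$. Consider $\Xi_k=(\bar G_k,\bar R_k)$, with values in the separable Banach space of pairs of a $C^1$ vector field on $K$ and a real number.

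We use Berbee's lemma (1979). If $X$ takes values in a Polish space and $\mathcal F$ is a $\sigma$-field, an extension of the probability space carries a copy $X^*$ of $X$ that is independent of $\mathcal F$ and satisfies $\mathbb P(X\ne X^*)=\beta(\mathcal F,\sigma(X))$. For Banach-valued $X$, Hölder's inequality then gives
$$
\|\mathbb E[X\mid\mathcal F]-\mathbb EX\|_2\le\|X-X^*\|_2\le2\|X\|_4\,\beta(\mathcal F,\sigma(X))^{1/4}.
$$

For $j\ge1$, approximate $\Xi_{k+j}$ by its version restarted with $m=\lfloor j/2\rfloor$. This version depends only on times at least $j/2$ after $kL$. Adding the independent i.i.d. noise does not change the mixing coefficients. By (14),
$$
\|\mathbb E[\Xi_{k+j}\mid\mathcal F_k]-\mathbb E\Xi_0\|_2\le P\big(2^{-j/2}+e^{-j/(8B)}\big).
$$
Consequently, $\Gamma_k=\sum_{j\ge0}(\mathbb E[\Xi_{k+j}\mid\mathcal F_k]-\mathbb E\Xi_0)$ satisfies
$$
\|\Gamma_k\|_2\le P,\qquad \Xi_k-\mathbb E\Xi_0=\Gamma_k-\mathbb E[\Gamma_{k+1}\mid\mathcal F_k].
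$$

Let $\psi_k(\vartheta)$ be the inner product of $H(\vartheta)$ with the first component of $\Gamma_k$ evaluated at $\vartheta$. Its supremum and Lipschitz constant are at most $P$ in $L^2$. We have
$$
\begin{aligned}
\langle H(\vartheta_k),\bar G_k(\vartheta_k)-\nabla\ell(\vartheta_k)\rangle
={}&\big[\psi_k(\vartheta_k)-\psi_{k+1}(\vartheta_{k+1})\big]
+\big[\psi_{k+1}(\vartheta_{k+1})-\psi_{k+1}(\vartheta_k)\big]\\
&+\big[\psi_{k+1}(\vartheta_k)-\mathbb E(\psi_{k+1}(\vartheta_k)\mid\mathcal F_k)\big].
\end{aligned}
$$
Multiply by $\gamma_k$ and sum over $k\le n$. The three brackets behave as follows.

- The first contributes at most $P\gamma_1$ in $L^1$, by summation by parts.
- The second has $L^1$ norm at most $P\gamma_k$, so it contributes at most $P\sum_{k\le n}\gamma_k^2$.
- The third is a martingale difference with $L^2$ norm at most $P$.

The expectation of the sum is therefore at most $P(1+\sum_{k\le n}\gamma_k^2)$ in absolute value. Summing (17) and using (16) and (18) proves (6).

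**Step 4: almost sure convergence.** Suppose that $\sum\gamma_k^2<\infty$ and $\sum\gamma_k=\infty$. All three series in Step 3 then converge almost surely. For the first, use $\sum(\gamma_{k-1}-\gamma_k)\mathbb E|\psi_k(\vartheta_k)|<\infty$. Its boundary term tends to zero because $\sum\gamma_n^2\,\mathbb E\psi_{n+1}(\vartheta_{n+1})^2<\infty$. The second converges absolutely, and the third is an $L^2$-bounded martingale.

Since $M$ is bounded, (17) and (18) imply that $\sum\gamma_k|H(\vartheta_k)|^2<\infty$ almost surely. In particular, $\liminf|H(\vartheta_k)|=0$.

The same decomposition for the second component of $\Gamma_k$ shows that $\sum\gamma_k(\bar R_k-\mathbb E\bar R_0)$ converges. With (18), this gives almost surely
$$
|\vartheta_j-\vartheta_i|\le P\sum_{k=i}^{j-1}\gamma_k+o(1)\qquad\text{as }i\to\infty,\text{ uniformly in }j>i.
\tag{19}
$$

Suppose that $\limsup|H(\vartheta_k)|>2\epsilon>0$. Then there are arbitrarily late indices $i<j$ with $|H(\vartheta_i)|\ge2\epsilon$, $|H(\vartheta_j)|\le\epsilon$, and $|H(\vartheta_k)|>\epsilon$ for $i\le k<j$. Along these intervals,
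$$
\sum_{k=i}^{j-1}\gamma_k\le\epsilon^{-2}\sum_{k\ge i}\gamma_k|H(\vartheta_k)|^2\to0 .
$$
By (19), $|\vartheta_j-\vartheta_i|\to0$, which contradicts the Lipschitz continuity of $H$. Thus $\operatorname{res}(\vartheta_k)\to0$ by (16). Continuity of $\operatorname{res}$ and compactness of $K$ complete the proof. ∎

## D Proof of Proposition 5.1

Put $\sigma^2=1/(1-\theta_*^2)$. The backward kernel has mean $a+J(x-\theta_*a)$, with $J=v\theta_*/(1+v\theta_*^2)\le\theta_*$. Its covariance is $v(1+v\theta_*^2)^{-1}\mathrm{Id}$. Assumptions 4.4 and 4.5 follow.

Pinsker's inequality gives $\beta(n)\le C\sqrt d\,\theta_*^n$. The covariance of the Gaussian vector $Y_{1:n}$ has norm at most $1+(1-\theta_*)^{-2}$. These two facts give Assumption 4.3 with $B=Cd$.

Away from the two ends of the record, the variational law converges to the posterior under $\theta_*$. Averaged over the data, a consecutive pair of states thus has the stationary law in the limit. Hence $\ell(\theta)=\text{const}-\frac12\mathbb E|X_1-\theta X_0|^2$ and $\ell'(\theta)=d(\theta_*-\theta)\sigma^2$.

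RMCVI draws $\xi_s^i=a_s+\sqrt v\,z_s^i$ for $1\le i\le N$, with independent standard Gaussian $z_s^i$. Its weights are nonnegative and sum to one. Unrolling its recursion therefore expresses the estimate as a convex combination, over index paths $(i_s)$, of the sums
$$
\sum_{s=1}^tT_s^{i_{s-1}i_s},\qquad T_s^{ji}=\langle\xi^j_{s-1},\,\xi^i_s-\theta\xi^j_{s-1}\rangle .
$$
It differs from $\sum_s\mathbb ET_s^{11}$ by at most $\sum_s\max_{i,j}|T_s^{ji}-\mathbb ET_s^{11}|$.

Each $T_s^{ji}$ is a sum of $d$ i.i.d. products of two centered jointly Gaussian variables, whose variances are bounded in terms of $\theta_*$. Its centered moment generating function is thus at most $e^{Cdu^2}$ for $|u|\le1/C$. For $0<u\le1/C$, Jensen's inequality gives
$$
\mathbb E\max_{i,j}|T_s^{ji}-\mathbb ET_s^{11}|\le u^{-1}\log(2N^2)+Cdu .
$$
Optimizing over $u$ bounds this by $C(\sqrt{d\log2N}+\log2N)$.

In the steady state, $\mathbb E|a_s|^2=d(\sigma^2-v)$, and the innovation $a_s-\theta_*a_{s-1}$ is orthogonal to $a_{s-1}$. Therefore
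$$
\mathbb ET_s^{11}\to d(\theta_*-\theta)(\sigma^2-v)-d\theta v=\ell'(\theta)-d\theta_*v ,
$$
and averaging over $s$ proves the claim. ∎

## E Proof of Theorem 5.3

The construction hides a bump in the emission density at time $t$. Its direction is revealed only at time $t+\tau$, when the method can no longer query it.

**The problems.** Put $\sigma^2=2/(1-\rho^2)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $u\in\{\pm1\}^d$, define
$$
\varphi_u(x)=\zeta\Big(\frac{4\langle x,u\rangle}{\rho^\tau d}-1\Big)\,\zeta\Big(2-\frac{|x|^2}{4\sigma^2d}\Big).
$$
Since $\kappa\ge32$, its derivatives up to order three are bounded by absolute constants.

Let $n_0$ be a large integer. A problem is indexed by a sign $b\in\{\pm1\}$ and keys $\pi_1,\dots,\pi_{n_0}\in\{\pm1\}^d$. Let $(J_t,z_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $\{1,\dots,n_0\}\times\{\pm1\}^d$. With $\odot$ the coordinatewise product, set
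$$
u_t=z_t\odot\pi_{J_t},\qquad Y_t=(J_t/n_0,\;z_t,\;u_{t-\tau},\;1).
$$
For every choice of keys, the $u_t$ are i.i.d. uniform.

The model has i.i.d. standard Gaussian states. Under $g^\theta(x,\cdot)$, the first three components of $y$ are independent standard Gaussian. Given them, the last is $\mathcal N(b\theta\varphi_u(x),1)$. Here $u=z\odot\pi_j$ if the first two components are $(j/n_0,z)$ with $1\le j\le n_0$ and $z\in\{\pm1\}^d$, and $u$ is a fixed vertex otherwise. Thus
$$
\log g^\theta(x,Y_t)=c(Y_t)+b\theta\varphi_{u_t}(x)-\tfrac12\theta^2\varphi_{u_t}(x)^2,
\tag{20}
$$
where the function $c$ is the same for all the problems.

The variational family has no parameter. The state $a_t$ is the third component of $Y_t$, and $\mu(x,a)=\rho x+a$, $\bar\mu=0$, $S=\bar S=\mathrm{Id}$. The data satisfy $|Y_t|^2\le2d+2$. They are $\tau$-dependent, and $\tau\le\log d/(2\log(1/\rho))$. Assumptions 4.3–4.5 therefore hold with $r=2$ and $B=C_\rho d$.

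**Approximate stationarity determines the sign.** As the horizon grows, the variational state at time $t$ converges in $L^2$ to
$$
X_t=\sum_{i\ge0}\rho^i(u_{t+i-\tau}+\varepsilon_{t+i+1}).
$$
We have $\mathbb E|X_t|^2=\sigma^2d$. The variable $\langle X_t,u_t\rangle$ has mean $\rho^\tau d$ and variance at most $\sigma^2d$. The inequalities of Markov and Chebyshev give
$$
\mathbb P(|X_t|^2>4\sigma^2d)\le\tfrac14,\qquad
\mathbb P(\langle X_t,u_t\rangle<\rho^\tau d/2)\le8/\kappa\le\tfrac14 .
$$
Outside these events $\varphi_{u_t}(X_t)=1$, so $\mathbb E\varphi_{u_t}(X_t)\ge1/2$. By (20),
$$
\ell'(\theta)=b\,\mathbb E\varphi_{u_t}(X_t)-\theta\,\mathbb E\varphi_{u_t}(X_t)^2 .
$$
If $b\theta\le0$, then $b\ell'(\theta)\ge1/2$, and hence $\operatorname{res}(\theta)\ge1/2$.

**The method cannot find the sign.** Choose $b$ and the keys independently and uniformly. Let $Q=\lfloor\frac14e^{\kappa/512}\rfloor$. Take $n_0$ so large that $J_{-\tau},\dots,J_Q$ are distinct with probability at least $3/4$. On this event, given all the $(J_t,z_t)$, the vectors $u_{-\tau},\dots,u_Q$ are i.i.d. uniform.

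Run the method, up to cost $Q$, against the oracle that answers as if $\log g^\theta(x,Y_s)=c(Y_s)$. This run does not depend on $b$. At time $t$, it has seen $u_j$ only for $j\le t-\tau$. When it makes a call at $(x,s)$, we have $s>t-\tau$, so $u_s$ is still conditionally uniform.

The point $x$ lies in the support of $\varphi_{u_s}$ only if $|x|^2\le8\sigma^2d$ and $\langle x,u_s\rangle\ge\rho^\tau d/4$. By Hoeffding's inequality, this has conditional probability at most
$$
\exp\Big(-\frac{(\rho^\tau d/4)^2}{16\sigma^2d}\Big)=e^{-\kappa/512}.
$$
By a union bound, with probability at least $1-\frac14-Qe^{-\kappa/512}\ge\frac12$, no call meets the corresponding support. On that event, the true oracle gives the same answers, so the true run has the same output.

This event and this output are independent of $b$. Hence $b\hat\theta\le0$ with probability at least $1/4$. Since this is an average over $b$ and the keys, it holds for at least one of the problems. ∎
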